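# A Density Theorem for the Expected Reconstruction Risk of Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a bandlimited function on the line can be recovered from noisy samples at random times with finite expected risk. We allow any stationary sampling process in which near-collisions of a positive fraction of the nodes are superexponentially unlikely. No independence or mixing is assumed. We attach a density $D$ to the process and prove that the best linear unbiased reconstruction has finite expected risk at every bandwidth below $D$ and infinite expected risk at every bandwidth above $D$. If the Laplace functional of the process is local at large scales, then $D$ is an explicit one-dimensional integral. This covers stationary renewal clocks and jittered grids with independent losses. For example, losing 1% of the samples of a grid costs 18% of the bandwidth. For ergodic processes, the same density separates bounded from divergent risk, in probability, for trigonometric least squares. Finally, we consider arbitrary perturbations of a grid within a width of $T<1$ grid steps at the interpolation threshold. The worst-case risk stays within a constant factor of the equidistant risk if and only if $T\le 3/4$.

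**Keywords:** Trigonometric Polynomials, Random Sampling, Expected Reconstruction Risk, Phase Transition, Beurling Density

## 1 Introduction

Signals are often sampled at times that cannot be fully controlled. Clocks drift, packets are lost, and sensors are placed at random. Worst-case stability is usually too much to ask in these situations, because a long record contains arbitrarily bad stretches. The expected reconstruction error is then the natural criterion. Xu and Shen [1] observed that it behaves very differently for independent and for jittered nodes, and asked how it is governed by the sampling scheme. We answer this question for a broad class of stationary schemes in one variable.

### 1.1 Sampling Models

Let $N=2q+1$ and $t_1,\dots,t_m\in[0,1)$, and put $A_{l,k}=e^{2\pi ikt_l}$ for $|k|\le q$. Under white noise of unit variance, the least-squares estimate of a trigonometric polynomial of degree $q$ has risk
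$$\mathcal R(A)=\operatorname{tr}(A^*A)^{-1}=\sum_{i=1}^N\sigma_i(A)^{-2}.$$
We set $\mathcal R(A)=\infty$ if $\operatorname{rank}A<N$. Since $\operatorname{tr}A^*A=mN$, we have $\mathcal R(A)\ge N/m$. Equidistant nodes attain this bound when $m\geq N$.

A long record is modelled by a stationary simple point process $X\subset\mathbb R$. Let $PW_\beta$ be the space of $L^2$ functions with spectrum in $[-\beta/2,\beta/2]$, so that the Nyquist rate is $\beta$. Define
$$\Lambda_\beta(X)=\sup\Big\{|f(0)|:\ f\in PW_\beta,\ \sum_{x\in X}|f(x)|^2\le1\Big\}.$$
By duality, $\Lambda_\beta^2$ is the least value of $\sum|w_x|^2$ among weights such that $f(0)=\sum w_xf(x)$ for every $f\in PW_\beta$ with square-summable samples. It is therefore the variance of the best linear unbiased estimate of $f(0)$. We call $\mathbb E\Lambda_\beta^2$ the *expected risk*.

Two families serve as examples.

**(a) Renewal sampling** [11]. The process is stationary, and its gaps are independent copies of a random variable $\tau>0$ with mean one. Timing errors accumulate. Exponential gaps give the Poisson process, which is the local limit of independent uniform nodes.

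**(b) Jittered sampling with losses.** The nodes are $l+U+\delta_l$, $l\in\mathbb Z$. Here $U$ is uniform on $[0,1)$, and $(\delta_l)$ is a stationary sequence in $[0,T]$, $T<1$, independent of $U$. The $\delta_l$ may depend on each other arbitrarily. Each node is then deleted independently with probability $a\in[0,1)$.

### 1.2 Problem Set-up

Two classical densities are attached to a separated set. Beurling's lower density is the critical bandwidth for worst-case stability [2, 3]. The Beurling–Malliavin density is the critical bandwidth for uniqueness [4]. For a grid with loss probability $a>0$, these densities are almost surely $0$ and $1-a$. Neither tells us when the mean square error is finite. We look for the density that does.

### 1.3 Contribution

Theorem 1 identifies this density, and its analogue for every moment of $\Lambda_\beta$, assuming only stationarity and a weak separation condition. Theorem 2 evaluates it under an additional locality condition. Theorem 3 transfers the threshold to the matrices $A$. These results leave the critical bandwidth itself undecided. Theorem 4 treats the critical case $m=N$ for perturbed grids and finds the sharp jitter width $3/4$.

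### 1.4 Related Work

The divergence proofs in [1] use two nearly equal rows of $A$, an argument that applies when $m\le N$. The bounds in [1] for jittered nodes at $m=N$ require a width of $O(N^{-1/2})$ grid steps. We use neither result.

Almost sure properties of random sampling sets are studied in [5, 6, 7]. In particular, Bass and Gröchenig [5] show that natural random sets fail to be stable sampling sets. For independent uniform nodes, $m\gtrsim N\log N$ gives stability with high probability [8]. At a fixed ratio $m/N$, Nordio, Chiasserini and Viterbo [9] express the mean square error through a limiting eigenvalue law and study it numerically. Haikin and Zamir [10] discuss the noise amplification caused by random erasures. We know of no published density criterion for the expected risk.

For perturbed grids, Kadec's theorem [12] gives uniform conditioning when $T<1/2$. Addressing a conjecture of Austin and Trefethen [13], Chen, Lin and Zhang [14] show that for $m=N$ and $1/2\le T<1$ the worst value of $\sigma_N^{-2}$ lies between multiples of $N^{4T-3}$ and $N^{4T-3}\log^2N$. Theorem 4 bounds the sum of all $N$ terms $\sigma_i^{-2}$, without a logarithm. Its lower bound uses their configuration.

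Several of our tools are classical. Potentials of Jensen measures appear in uniqueness problems in work of Khabibullin, Koosis, and Cole and Ransford [16, 17, 18]. Potential theory for polynomials bounded on discrete sets is developed by Rakhmanov [19]. Lemma 3 is related to Baernstein's symmetrization of Green functions [20], and its proof uses subordination in the spirit of Davis [21]. The conjugate-function description of perturbed grids comes from [15].

### 1.5 Notation and Organization

We write $X(J)$ for the number of nodes in $J$, and $\|g\|=\int_{\mathbb R}|g(x)|\,dx$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants, which may depend on fixed parameters. Standard facts of potential theory can be found in [22].

Section 2 states the results, Section 3 lists numerical values, and Section 4 concludes. Appendix A proves the theorems. Appendix B proves the proposition and the corollaries.

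## 2 Analysis of the Expected Risk

For $0<\gamma\le1$, let $X^\gamma$ consist of those $x\in X$ for which $X\cap(x-\gamma,x)$ is empty. This set is $\gamma$-separated. Our standing assumption is the following.

**(A1)** For all $\varepsilon,K>0$ there is $\gamma$ such that $\mathbb P\big[(X\setminus X^\gamma)([0,L])>\varepsilon L\big]\le e^{-KL}$ for all large $L$.

It holds trivially if the gaps are bounded below by a positive constant.

Let $\mathcal G$ be the class of continuous subharmonic functions $g:\mathbb C\setminus\{0\}\to[0,\infty)$ that vanish for large $|z|$ and for which $g+\log|z|$ extends harmonically to $0$. It contains the Green function, with pole at $0$, of every bounded regular domain containing $0$. For $p>0$, define
$$D_p(X)=\inf_{g\in\mathcal G}\ \liminf_{L\to\infty}\ \frac{-1}{pL\|g\|}\log\mathbb E\exp\Big(-p\sum_{x\in X}g(x/L)\Big),$$
and put $D(X)=D_2(X)$. This is a weighted number of nodes per unit length, averaged so that sparse stretches count heavily.

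**Theorem 1.** *Let $X$ be stationary and satisfy (A1), and let $p,\beta>0$. Then*
$$\mathbb E\Lambda_\beta^p<\infty\quad\text{if }\beta<D_p(X),\qquad \mathbb E\Lambda_\beta^p=\infty\quad\text{if }\beta>D_p(X).$$
*In particular, $D(X)$ is the critical bandwidth for the expected risk.*

The infimum can be evaluated when different parts of a long record contribute additively.

**(A2)** There is a function $\psi$ such that, for every step function $\varphi\ge0$ of bounded support,
$$\lim_{L\to\infty}-\frac1L\log\mathbb E\exp\Big(-\sum_{x\in X}\varphi(x/L)\Big)=\int_{\mathbb R}\psi(\varphi(t))\,dt.$$

Necessarily $\psi(\theta)=\lim -L^{-1}\log\mathbb Ee^{-\theta X([0,L])}$. This function is concave and nondecreasing, and $0\le\psi(\theta)\le\rho\theta$, where $\rho=\mathbb EX([0,1])$ is the mean sampling rate.

**Theorem 2.** *If $X$ is stationary and satisfies (A1) and (A2), then*
$$D_p(X)=\frac2\pi\int_0^\infty\frac{\psi'(ps)}{\cosh s}\,ds.$$

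For such processes, $D(X)=\rho$ exactly when $\psi(\theta)=\rho\theta$ for all $\theta$. Any other scheme of this kind needs a fixed amount of oversampling.

We now return to trigonometric polynomials. For an integer $n$, let $A_n$ be the matrix with nodes $x/n$, $x\in X\cap[0,n)$, and with $N_n$ columns.

**Theorem 3.** *Let $X$ be stationary and satisfy (A1), and let $N_n/n\to\beta>0$.*

*(i) If $\beta<D(X)$, then $\mathcal R(A_n)$ is bounded in probability as $n\to\infty$.*

*(ii) If $\beta>D(X)$ and $X$ is ergodic, then $\mathcal R(A_n)\to\infty$ in probability.*

The transition is therefore visible in a single long record.

### 2.1 Sample model (a)

**Proposition 1.** *Model (a) satisfies (A1) and (A2), with $\psi(\theta)=\sup\{s\ge0:\mathbb Ee^{s\tau}\le e^\theta\}$.*

**Corollary 1.** *In model (a), the following hold.*

*(i) The expected risk is finite at some positive bandwidth if and only if $\mathbb Ee^{s\tau}<\infty$ for some $s>0$.*

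*(ii) If $\tau$ has the gamma law of shape $k$, then $D=\frac4\pi\int_0^1\frac{r^{2/k}}{1+r^2}\,dr$.*

*(iii) If $\tau=1+\sigma\xi$, where $\xi$ is bounded with mean zero and variance one, then $D=1-\frac{8\mathsf G}{\pi}\sigma^2+O(\sigma^3)$ as $\sigma\downarrow0$. Here $\mathsf G$ is Catalan's constant.*

### 2.2 Sample model (b)

**Corollary 2.** *In model (b), put $b=\sqrt{a/(1-a)}$. Whatever the law of the jitter,*
$$D=\frac{1-\frac4\pi\,b\arctan(1/b)}{1-b^2},$$
*extended by continuity at $b=0$ and $b=1$. In particular, $D=1-2\sqrt a+O(a)$ as $a\to0$.*

Without losses, $D=1$, which accounts for the transition at $m=N$ seen in [1]. At that point the width of the jitter matters.

**Theorem 4.** *Let $0<T<1$ and $t_l=(l+\delta_l)/m$ for $0\le l<m$, with arbitrary $\delta_l\in[0,T]$.*

*(i) If $T\le3/4$, then $N/m\le\mathcal R(A)\le CN/m$ for all $m\ge N$, with an absolute constant $C$.*

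*(ii) If $T>3/4$ and $m=N$, then $\max_\delta\mathcal R(A)\asymp N^{4T-3}$, with constants depending only on $T$.*

For centred perturbations, Kadec's constant $1/4$ thus becomes $3/8$ when the condition number is replaced by the risk. Unlike in Kadec's theorem, the endpoint is included.

## 3 Numerical Values

The table evaluates the formulas of Section 2. The last column is the critical oversampling ratio.

| Scheme | Mean rate $\rho$ | $D$ | $\rho/D$ |
|---|---|---|---|
| Jittered grid, no losses | 1 | 1 | 1 |
| Jittered grid, 1% lost | 0.99 | 0.820 | 1.21 |
| Jittered grid, 10% lost | 0.9 | 0.529 | 1.70 |
| Gamma gaps of shape 2 | 1 | $2\log 2/\pi$ | 2.27 |
| Jittered grid, 50% lost | 0.5 | $1/2-1/\pi$ | 2.75 |
| Exponential gaps | 1 | $4/\pi-1$ | 3.66 |

## 4 Conclusions

For stationary sampling under (A1), one density decides whether the expected risk is finite at every noncritical bandwidth. Divergence is caused by long stretches in which the nodes are too sparse. Under (A2), the threshold depends only on the lower large deviations of the number of nodes in an interval. We have not characterized finiteness at $\beta=D(X)$ for general processes, and our arguments are confined to one variable.

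## Appendix A. Proof of Main Theorems

Let $g\in\mathcal G$. The function $g+\log|z|$ is subharmonic in $\mathbb C$ and equals $\log|z|$ near infinity. Its Riesz measure $\omega_g$ is therefore a probability measure with compact support in $\mathbb C\setminus\{0\}$, and
$$g(z)=\int\log|z-\zeta|\,d\omega_g(\zeta)-\log|z|.\tag{1}$$
The Riesz measure of $\pi|\operatorname{Im}z|$ is Lebesgue measure on $\mathbb R$. Hence, for real $b$ and meromorphic $h$ with $h(0)\ne0,\infty$, the Poisson–Jensen formula reads
$$\int\big(\log|h|+\pi b|\operatorname{Im}z|\big)\,d\omega_g=\log|h(0)|+\sum_{\text{zeros}}g-\sum_{\text{poles}}g+b\|g\|.\tag{2}$$

Let $\mathcal G_R$ consist of the $g\in\mathcal G$ that vanish for $|z|\ge R$. The maximum principle gives $g\le\log^+(R/|z|)$ on this class. The map $\zeta\mapsto\log|\cdot-\zeta|$ is continuous into $L^1[-R,R]$, so (1) shows that $\mathcal G_R$ is totally bounded in $L^1(\mathbb R)$.

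Finally, (A1) implies that for every $K$ there is $C$ such that
$$\mathbb P[X([0,L])>CL]\le e^{-KL}\quad\text{for all large }L.\tag{3}$$
In particular, $X([0,1])$ has moments of all orders.

### A.1 Proof of Theorem 1

**Step 1: Divergence.** Let $\beta>D_p$. There are $g\in\mathcal G$ and $c>0$ such that
$$Y_L=\exp\Big(\beta L\|g\|-\sum_{x\in X}g(x/L)\Big)$$
satisfies $\mathbb EY_L^p\ge e^{cL}$ along a sequence $L\to\infty$.

We may assume that
$$\int\log\frac{|\zeta|}{|\operatorname{Im}\zeta|}\,d\omega_g(\zeta)<\infty.\tag{4}$$
Indeed, $\tilde g(z)=(g(e^{i\theta}z)-\varepsilon)_+$ belongs to $\mathcal G$, and it satisfies (4) for almost every $\theta$ by Fubini's theorem. For small $\theta$ we have $g-2\varepsilon\le\tilde g\le g$. If $\varepsilon$ is small, replacing $g$ by $\tilde g$ only reduces the constant $c>0$.

By Minkowski's inequality, $W=\sum_{x\in X}(1+x^2)^{-1}$ has moments of all orders. Almost surely $0\notin X$. Suppose that $\Lambda=\Lambda_\beta<\infty$, take reproducing weights with $\sum|w_x|^2=\Lambda^2$, and set
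$$h(z)=1-z\sum_{x\in X}\frac{w_x}{z-x}.$$
For $\pm\operatorname{Im}z>0$, apply the reproducing identity to $f(t)=(1-e^{\pm i\pi\beta(z-t)})/(z-t)$. This gives
$$h(z)=e^{\pm i\pi\beta z}\Big(1-z\sum_{x\in X}\frac{w_xe^{\mp i\pi\beta x}}{z-x}\Big).$$
Since $|x+i|\le|x-z|(1+2|z|)/|\operatorname{Im}z|$, the Cauchy–Schwarz inequality yields
$$|h(z)|e^{\pi\beta|\operatorname{Im}z|}\le(1+\Lambda\sqrt W)(1+2|z|)\frac{|z|}{|\operatorname{Im}z|}.$$
The poles of $h$ are simple and lie in $X$, and $h(0)=1$. Formula (2) for $g(\cdot/L)$, together with (4), gives $Y_L\lesssim L(1+\Lambda\sqrt W)$.

If $\mathbb E\Lambda^p$ were finite, we would obtain
$$\mathbb EY_L^p\lesssim e^{p\beta L\|g\|}\,\mathbb P[W>e^{cL/p}]+L^pe^{cL/2}=o(e^{cL}),$$
a contradiction.

**Step 2: A deterministic lemma.** We show that a function which is small on the nodes forces one of finitely many weighted counts to be small.

**Lemma 1.** *Let $0<\beta<\beta'$ and $R=1+2e^2/(\pi(\beta'-\beta))$. Given $B,M>0$, $0<\gamma\le1$ and $0<\varepsilon<1/10$, there is a finite set $\mathcal G^0\subset\mathcal G_R$ with the following property for all large $L$. Suppose that $S\subset\mathbb R$ is $\gamma$-separated and that $F$ is entire with*
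$$|F(0)|\ge e^{-\varepsilon L},\qquad|F(z)|\le(2L+2|z|)^Be^{\pi\beta|\operatorname{Im}z|},\qquad|F|\le e^{-L}\text{ on }S\cap[-RL,RL].$$
*Then some $g\in\mathcal G^0$ satisfies*
$$\sum_{x\in S}\min\{g(x/L),M\}\le L(\beta'\|g\|-1+5\varepsilon).$$

*Proof.* Put $k=\lceil L\rceil$ and $\kappa=\pi(\beta'-\beta)/k$, and define
$$h(z)=F(z)\Big(\frac{\sin\kappa z}{\kappa z}\Big)^k,\qquad v(z)=\log|h(z)|-\pi\beta'|\operatorname{Im}z|.$$
Then $v\le O(\log L)$ for $|z|\le RL$. Since $\kappa RL\ge e^2$, we also have $v\le-L$ on $|z|=RL$.

Split $S\cap[-RL+1,RL-1]$ into two sets. The set $S_0$ contains the points $x$ for which $h$ has a zero $\zeta_x$ with $|\zeta_x-x|<\gamma/3$. These zeros are distinct. The set $S_1$ contains the remaining points.

For $x\in S_1$, the function $\log|h|$ is harmonic in $|z-x|<\gamma/3$. It is at most $O(\log L)$ there and at most $-L$ at $x$. Harnack's inequality gives
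$$v\le-(1-3\varepsilon)L\quad\text{on }I_x=[x-\varepsilon\gamma/3,\,x+\varepsilon\gamma/3].$$
In particular, $0\notin I_x$.

Let $G$ be the Green function with pole at $0$ of $\Omega=\{|z|<RL\}\setminus\bigcup_{S_1}I_x$, extended by zero. Then $G\in\mathcal G_{RL}$, and $\omega_G$ is carried by $\partial\Omega$. Let $\sigma_x$ be the unit mass at $\zeta_x$ for $x\in S_0$, and the uniform probability measure on $I_x$ for $x\in S_1$. Since $G=0$ on each $I_x$, formula (2) with $b=-\beta'$ gives
$$\sum_x\int G\,d\sigma_x\le\beta'\|G\|-(1-4\varepsilon)L.\tag{5}$$

Next we replace $\sigma_x$ by the uniform probability measure $\lambda_x$ on $[x-\gamma/2,x+\gamma/2]$. Put $\Delta_x(\zeta)=\int\log|z-\zeta|\,d(\lambda_x-\sigma_x)(z)$. For $|\zeta-x|\ge1$ we have $|\Delta_x(\zeta)|\lesssim|\zeta-x|^{-1}$. For $|\zeta-x|<1$ we have $\Delta_x(\zeta)\ge-C$. If in addition $\zeta\in\partial\Omega$, then $\Delta_x(\zeta)\le C$, because each $\zeta_x$ is at distance at least $\gamma/3$ from $\partial\Omega$ and the $I_x$ have fixed length. By (1) and separation,
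$$\sum_x\int G\,d(\lambda_x-\sigma_x)=\int\sum_x\Delta_x\,d\omega_G-\sum_x\Delta_x(0)\le C\log L.$$
The points of $S$ outside $[-RL+1,RL-1]$ contribute $O(1)$ to $\sum\int G\,d\lambda_x$.

Rescale by setting $g_1(z)=G(Lz)\in\mathcal G_R$, and let $\varrho(t)\le1/\gamma$ be the density of $\sum_S\lambda_x$ at $Lt$. From (5),
$$\int g_1\varrho\,dt\le\beta'\|g_1\|-1+4\varepsilon+o(1).$$
Let $\mathcal G^0$ be a finite $L^1$-net of $\mathcal G_R$ of mesh $\varepsilon/(2\beta'+2/\gamma)$. Replacing $g_1$ by a nearest $g\in\mathcal G^0$ costs at most $\varepsilon/2$. Each of the finitely many functions $\min\{g,M\}$ is uniformly continuous with compact support. Hence $L^{-1}\sum_S\min\{g(x/L),M\}\le\int g\varrho\,dt+o(1)$, uniformly in $S$. ∎

**Step 3: A tail estimate.** Put $B=2/p$. We say that $F$ *peaks at* $t\in\mathbb R$ if it is entire of exponential type at most $\pi\beta$, is bounded on $\mathbb R$, and satisfies $F(t)=1$ and $|F(x)|\le(1+|x-t|)^B$ on $\mathbb R$. Such a function obeys the classical inequality
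$$\log|F(z)|\le\pi\beta|\operatorname{Im}z|+\int_{\mathbb R}\frac{|\operatorname{Im}z|\,\log|F(x)|}{\pi|x-z|^2}\,dx.\tag{6}$$
Since $1+|x|\le\sqrt2|x\pm i|$, it follows that
$$|F(z)|\le(2+2|z-t|)^Be^{\pi\beta|\operatorname{Im}z|}.\tag{7}$$

**Lemma 2.** *Let $\beta<D_p$. There are $p'>p$ and $R,C>0$ such that $\mathbb P[\mathcal E_L]\le Ce^{-p'L}$ for all $L\ge0$. Here $\mathcal E_L$ is the event that some $F$ peaks at a point of $[0,1]$ and satisfies $|F|\le e^{-L}$ on $X\cap J_L$, where $J_L=[-(R+2)L,(R+2)L]$.*

*Proof.* Choose $\beta<\beta'<\beta''<D_p$, and choose $\varepsilon<1/10$ so that $p'=p(1-7\varepsilon)\beta''/\beta'$ exceeds $p$. Take $R$ from Lemma 1. We may assume that $L$ is large.

Let $F$ peak at $t\in[0,1]$. Average (6) over the circle $|z-t|=r\ge1$. The average of the left side is at least $\log|F(t)|=0$, and the averaged Poisson kernel is at least $1/(2\pi^2r)$ on $[t-r,t+r]$. Thus
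$$\int_{t-r}^{t+r}\log^-|F|\le2\pi^2r\big(2\beta r+B\log(2+2r)\big)\le C_1r^2$$
for some $C_1\ge1$. Take $r=\varepsilon L/C_1$. Then $|F(s)|\ge e^{-\varepsilon L}$ on a subset of $[t-r,t+r]\subset[-L,L]$ of measure at least $r$.

By (3), there is $C_0$ such that $X(J_L)\le C_0L$ outside an event of probability $e^{-p'L}$. For $M\ge\log R$, define
$$V(s)=\sum_{x\in X}\log^+\frac{Re^{-M}L}{|x-s|}.$$
For every $g\in\mathcal G_R$, this bounds $\sum_X\big(g((x-s)/L)-M\big)_+$. When $X(J_L)\le C_0L$, we have $\int_{-L}^LV\le2Re^{-M}C_0L^2$. Fix $M$ so large that this forces $\{s\in[-L,L]:V(s)>\varepsilon L\}$ to have measure at most $r/2$.

Now use (A1) to choose $\gamma$ such that $(X\setminus X^\gamma)(J_L)\le\varepsilon L/M$ outside an event of probability $e^{-p'L}$. Let $\mathcal G^0$ be given by Lemma 1.

Suppose that $\mathcal E_L$ occurs and neither exceptional event does. On a set of $s\in[-L,L]$ of measure at least $r/2$, Lemma 1 applies to $F(s+\cdot)$ and $X^\gamma-s$, and $V(s)\le\varepsilon L$. For each such $s$, some $g\in\mathcal G^0$ satisfies
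$$\sum_{x\in X}g\Big(\frac{x-s}L\Big)\le L(\beta'\|g\|-1+7\varepsilon).\tag{8}$$
This is impossible unless $\beta'\|g\|\ge1-7\varepsilon$. For fixed $g$ and $s$, stationarity, Markov's inequality and $\beta''<D_p$ bound the probability of (8) by
$$\exp\big(-pL[\,1-7\varepsilon+(\beta''-\beta')\|g\|\,]\big)\le e^{-p'L}.$$
Integrating over $s$ gives $\mathbb P[\mathcal E_L]\le(2+4L|\mathcal G^0|/r)\,e^{-p'L}$, and $L/r$ is constant. ∎

**Step 4: Finiteness.** Let $\beta<D_p$ and $u\geq0$, and suppose that $\Lambda_\beta>e^u$. There is $f\in PW_\beta$ with $|f|\le1$ on $X$ and $|f(0)|>e^u$. Let $t$ maximize $|f(t)|(1+|t|)^{-B}$, say $t\in[j,j+1]$ with $j\in\mathbb Z$.

Then $f/f(t)$ peaks at $t$ and is bounded on $X$ by $e^{-u}\max\{1,|j|\}^{-B}$. By Lemma 2 and stationarity,
$$\mathbb P[\Lambda_\beta>e^u]\le Ce^{-p'u}\sum_{j\in\mathbb Z}\max\{1,|j|\}^{-Bp'}\lesssim e^{-p'u}.$$
Since $p'>p$, we conclude that $\mathbb E\Lambda_\beta^p<\infty$. ∎

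### A.2 Proof of Theorem 2

Let $g_*(x)=\operatorname{arccosh}(1/|x|)$ for $|x|<1$, and $g_*(x)=0$ otherwise. The set $\{g_*>s\}$ has length $2/\cosh s$, so $\|g_*\|=\pi$. On $\mathbb R$, the function $g_*$ is the Green function of $\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$. Intersecting this domain with growing discs shows that $g_*$ is an increasing limit of members of $\mathcal G$.

**Lemma 3.** *For all $g\in\mathcal G$ and $\lambda>0$,*
$$\frac1{\|g\|}\int_{\mathbb R}\min\{g,\lambda\}\ \ge\ \frac2\pi\int_0^\lambda\frac{ds}{\cosh s}=\frac1{\|g_*\|}\int_{\mathbb R}\min\{g_*,\lambda\}.$$

*Proof.* Write $\zeta^\flat=\operatorname{Re}\zeta-i|\operatorname{Im}\zeta|$. If $\operatorname{Im}z>0$, then $1/\zeta^\flat-1/z$ lies in the upper half-plane. With the principal logarithm, set
$$\Phi(z)=\int\Big[\log|\zeta|+\operatorname{Log}\Big(\frac1{\zeta^\flat}-\frac1z\Big)\Big]d\omega_g(\zeta)-\frac{i\pi}2.$$
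This function is analytic in the upper half-plane, and $|\operatorname{Im}\Phi|<\pi/2$. By (1),
$$\operatorname{Re}\Phi(z)=\int\log|1-\zeta^\flat/z|\,d\omega_g\ge g(z)\ge0,$$
and $\operatorname{Re}\Phi$ has vertical boundary values $g(x)$. Formula (2) with $h=1$ gives $\pi\int|\operatorname{Im}\zeta|\,d\omega_g=\|g\|$. Therefore $\pi y\operatorname{Re}\Phi(iy)\to\|g\|$ as $y\to\infty$.

Let $\chi(t)=\max\{-\lambda,\min\{t,\lambda\}\}$. The bounded harmonic extension of $\chi(\operatorname{Re}w)$ to the strip $|\operatorname{Im}w|<\pi/2$ is
$$H(\xi+i\eta)=\int_{\mathbb R}\chi(\xi+t)\,k_\eta(t)\,dt,\qquad k_\eta(t)=\frac{\cos\eta\,\cosh t}{\pi(\cosh^2t-\sin^2\eta)}.$$
The probability density $k_\eta$ is even and decreases in $|t|$. We have $H(i\eta)=0$, $0\le\partial_\xi H\le1$ and $H\le\lambda$. Hence $H\le\min\{\xi,\lambda\}$ for $\xi\ge0$.

For $\xi\ge0$ we also have $\partial_\xi^2H=k_\eta(\lambda+\xi)-k_\eta(\lambda-\xi)\le0$. By harmonicity, $H$ is convex in $\eta$. It is also even in $\eta$, so $H(\xi+i\eta)\ge H(\xi)$.

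The Poisson formula for the bounded harmonic function $H\circ\Phi$ now gives
$$H(\operatorname{Re}\Phi(iy))\le H(\Phi(iy))\le\frac1{\pi y}\int_{\mathbb R}\min\{g,\lambda\}.$$
Multiply by $\pi y$, let $y\to\infty$, and use $\partial_\xi H(0)=\int_{-\lambda}^\lambda k_0$. ∎

To prove the theorem, we first extend (A2) to $\varphi=pg$ with $g\in\mathcal G$. Approximation from below by step functions shows that the lower limit is at least $\int\psi(pg)$.

For the upper limit, let $g^\eta$ be the average of the translates $g(\cdot+s)$, $|s|\le\eta$. Stationarity and Jensen's inequality give
$$\mathbb Ee^{-p\sum g(x/L)}\ge\mathbb Ee^{-p\sum g^\eta(x/L)}.$$
The function $g^\eta$ is continuous with compact support, so it can be approximated from above by step functions. The upper limit is thus at most $\int\psi(pg^\eta)$. Since $\psi$ is Lipschitz, this tends to $\int\psi(pg)$ as $\eta\to0$. Hence
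$$D_p=\inf_{g\in\mathcal G}\frac1{p\|g\|}\int_{\mathbb R}\psi(pg).$$

The concave function $\psi(p\,\cdot)$ is a nonnegative mixture of the function $t$ and the functions $\min\{t,\lambda\}$. By Lemma 3 and monotone convergence, the infimum equals the value at $g_*$:
$$D_p=\frac1{p\pi}\int_{\mathbb R}\psi(pg_*)=\frac1\pi\int_0^\infty\psi'(ps)\frac{2\,ds}{\cosh s}.\qquad∎$$

### A.3 Proof of Theorem 3

Let $\mathcal T_n$ be the space of $n$-periodic trigonometric polynomials of degree $(N_n-1)/2$. Let $K_n(t)$ be the supremum of $|f(t)|^2$ over $f\in\mathcal T_n$ with $\sum_{X\cap[0,n)}|f|^2\le1$. Then $\mathcal R(A_n)=n^{-1}\int_0^nK_n$.

**(i)** Fix $\beta<\beta_1<D$, and use Lemma 2 with bandwidth $\beta_1$ and $p=2$. For large $n$, the members of $\mathcal T_n$ have type at most $\pi\beta_1$. Let $X_n$ be the periodic extension of $X\cap[0,n)$. Let $Z_j$ be the supremum of $1/\sup_{X_n}|F|$ over all $F$ that peak in $[j,j+1]$.

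The argument of Step 4 gives $K_n(t)\lesssim\sum_jZ_j^2(1+|t-j|)^{-2}$. By periodicity,
$$\mathcal R(A_n)\lesssim\frac1n\sum_{0\le j<n}Z_j^2.$$

Put $L_j=\min\{j,n-1-j\}/(R+2)$. For $L\le L_j$, the sets $X_n$ and $X$ agree on $j+J_L$, so $\mathbb P[Z_j>e^L]\le Ce^{-p'L}$. It follows that $\mathbb E\min\{Z_j,e^{L_j}\}^2\lesssim1$. Also, the probability that $Z_j>e^{L_j}$ for some $j$ with $L_j\ge\ell$ tends to zero as $\ell\to\infty$, uniformly in $n$. It remains to show that $Z_j$ is bounded in probability for each fixed $j\in\mathbb Z$.

By the ergodic theorem, $X$ almost surely has a density $\rho_X$, the same on both half-lines. For $g=\log^+(1/|z|)$ we have $\|g\|=2$ and $L^{-1}\sum g(x/L)\to2\rho_X$. Thus $\mathbb P[\rho_X<b]>0$ implies $D\le b$. Hence $\rho_X\ge D$ almost surely.

Suppose that $Z_j$ is not bounded in probability. Along a subsequence $n_k$ we then have $\mathbb P[Z_j>k]\ge c>0$. By tightness and Skorokhod's representation, we may assume that $X_{n_k}$ converges almost surely to a configuration $X_\infty$. Each half of $X_\infty$ has the law of the corresponding half of $X$.

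By (7) and Montel's theorem, with positive probability some nonzero $F$ satisfying (7) with bandwidth $\beta_1$ vanishes on $X_\infty$. Jensen's formula on circles of radius $r$ then gives $2Dr\le2\beta_1r+o(r)$, a contradiction.

**(ii)** Fix $D<\beta_0<\beta$ and $0<s<1$. Take $f\in PW_{\beta_0}$ with $\sum_X|f|^2\le1$. Multiply $f$ by $(\sin\kappa x/\kappa x)^2$, with $\kappa$ so small that the bandwidth stays below $\beta$. For large $n$, the $n$-periodization of the product belongs to $\mathcal T_n$. It differs from the product by $O(n^{-2})$ on $[-sn,(1-s)n)$, an interval that almost surely contains $O(n)$ nodes.

By stationarity and bounded convergence, for each $M$,
$$\mathbb E\big(\min\{\Lambda_{\beta_0}^2(X-sn),M\}-K_n(sn)\big)_+\to0.$$
Integrate over $s$ and apply the ergodic theorem. This gives $\mathcal R(A_n)\ge\mathbb E\min\{\Lambda_{\beta_0}^2,M\}-o(1)$ in probability. By Theorem 1, the expectation tends to infinity with $M$. ∎

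### A.4 Proof of Theorem 4

We may assume $T\ge3/4$. Put $r=2T\in[3/2,2)$.

It suffices to treat the square matrix with $m$ consecutive frequencies, for $m$ of either parity. Indeed, its Gram matrix $\Gamma$ is Toeplitz and contains $\lfloor m/N\rfloor$ disjoint diagonal blocks equal to $A^*A$. Each corresponding block of $\Gamma^{-1}$ dominates $(A^*A)^{-1}$. Hence $\mathcal R(A)\le(2N/m)\operatorname{tr}\Gamma^{-1}$.

**Step 1: An integral for the risk.** Put $x_l=l+\delta_l$, and let $d$ denote distance modulo $m$. Define
$$Q(z)=\prod_l\sin\frac{\pi(z-x_l)}m,\qquad\ell_l(z)=\prod_{j\ne l}\frac{\sin(\pi(z-x_j)/m)}{\sin(\pi(x_l-x_j)/m)}.$$
The frequencies of $\ell_l$ lie in $[-1/2,1/2]$. By Parseval's identity,
$$\operatorname{tr}\Gamma^{-1}=\frac1m\sum_l\int_0^m|\ell_l(x)|^2dx\asymp\frac1m\sum_l\int_0^m|\ell_l(x+i)|^2dx.$$
The nodes are $(1-T)$-separated, so
$$\prod_{j\ne l}\Big(1+\frac{\sinh^2(\pi/m)}{\sin^2(\pi(x_l-x_j)/m)}\Big)\asymp1.$$
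Consequently
$$|\ell_l(x+i)|\asymp\frac{|Q(x+i)|}{|Q(x_l+i)|\,(1+d(x,x_l))}.$$

Let $k(z)=-(\pi/m)\cot(\pi z/m)$. In the upper half-plane, $\operatorname{Im}k>0$ and $\int_0^m\operatorname{Im}k(z-s)\,ds=\pi$. Therefore
$$F(z)=\exp\Big(\sum_l\frac{\delta_l}T\int_l^{l+1}k(z-s)\,ds\Big)$$
has argument in $[0,\pi]$. The Schwarz–Pick lemma gives
$$|F'(z)/F(z)|\le1/\operatorname{Im}z.\tag{9}$$

Comparing $Q$ with the product for the unperturbed grid, we find
$$\log|Q(z)|=\log|2^{1-m}\sin\pi z|+\operatorname{Re}\sum_l\int_l^{x_l}k(z-s)\,ds.$$
Since $|k'(x+i)|\lesssim(1+d(x,0))^{-2}$, the last term equals $T\log|F(z)|+O(1)$ on the line $\operatorname{Im}z=1$. Put $\phi(x)=|F(x+i)|$. By (9), $\log\phi$ is $1$-Lipschitz, and so
$$\operatorname{tr}\Gamma^{-1}\asymp\frac1m\int_0^m\!\!\int_0^m\Big(\frac{\phi(x)}{\phi(x')}\Big)^r\frac{dx\,dx'}{(1+d(x,x'))^2}.\tag{10}$$

**Step 2: One scale.** For an interval $I$ with $|I|\ge1$, let $z_I$ be the point above its centre at height $1+|I|$. We claim that, for $\lambda>0$,
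$$\sup_I\phi\lesssim|I|\,|F(z_I)|,\qquad|\{x\in I:\phi(x)\ge\lambda\}|\lesssim|I|\,|F(z_I)|/\lambda.$$
The first bound follows from (9). The second is Kolmogorov's inequality. To see it, let $U(w)$ be the harmonic measure of $\mathbb R\setminus[-\lambda,\lambda]$ in the upper half-plane. Then $U\ge1/2$ for $|w|\ge\lambda$, and $U\lesssim|w|/\lambda$ everywhere. Apply the Poisson formula to $U\circ F$ above the line $\operatorname{Im}z=1$. The case of constant $F$ is trivial.

Both bounds hold for $-1/F$ as well. Let $\mu_I$ be the mean of $\log\phi$ on $I$. Integrating the distribution functions gives $\mu_I=\log|F(z_I)|+O(1)$ and, since $r>1$,
$$\alpha_I:=|I|^{-r}e^{-r\mu_I}\int_I\phi^r\lesssim1,\qquad\int_{3I}\phi^{-r}\lesssim|I|^re^{-r\mu_I}.$$

Let $\mathcal D$ be the family of intervals of length at least one obtained from $[0,m)$ by repeated halving. For each pair $x,x'$ there is $I\in\mathcal D$ with $x\in I$, $x'\in3I$ modulo $m$, and $|I|\le2(1+d(x,x'))$. By (10),
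$$\operatorname{tr}\Gamma^{-1}\lesssim\frac1m\sum_{I\in\mathcal D}|I|^{2r-2}\alpha_I.\tag{11}$$
If $T>3/4$, summing a geometric series bounds this by a multiple of $m^{4T-3}$.

**Step 3: The endpoint $r=3/2$.** If $I$ has halves $I_\pm\in\mathcal D$, write $\mu_{I_\pm}=\mu_I\pm d_I$. The periodic function $\log\phi$ is conjugate, up to sign and an additive constant, to the bounded function $\arg F(x+i)$. Bessel's inequality for the Haar system therefore gives $\sum|I|d_I^2\le\pi^2m$. Moreover,
$$\alpha_I=2^{-r}\big(e^{rd_I}\alpha_{I_+}+e^{-rd_I}\alpha_{I_-}\big).$$
If $|d_I|\le1/10$, use $2^{1-r}e^{r/10}<0.9$. Otherwise, use $\alpha_I\lesssim1\le100\,d_I^2$. In both cases,
$$|I|\alpha_I\le0.9\,\big(|I_+|\alpha_{I_+}+|I_-|\alpha_{I_-}\big)+C|I|d_I^2.$$
The shortest intervals contribute $O(m)$ to $\sum|I|\alpha_I$. Summing over the others and absorbing the first term gives $\sum|I|\alpha_I\lesssim m$. By (11), $\operatorname{tr}\Gamma^{-1}\lesssim1$, which proves (i).

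**Step 4: Sharpness.** Let $n=\lfloor m/2\rfloor$. Take $\delta_l=T$ for $l<n$ and $\delta_l=0$ otherwise. Then
$$|F(z)|=\Big|\frac{\sin(\pi(z-n)/m)}{\sin(\pi z/m)}\Big|.$$
Thus $\phi\asymp m$ on $[0,1]$ and $\phi\asymp1/m$ on $[n,n+1]$. By (10), $\operatorname{tr}\Gamma^{-1}\gtrsim m^{4T-3}$, which completes (ii). ∎

## Appendix B. Proof of Corollaries and Propositions

### B.1 Proof of Proposition 1

**Condition (A1).** Put $\theta=(K+2)/\varepsilon$. For small $\gamma$, the number $c=\mathbb E\exp(\theta\mathbf 1_{\tau<\gamma}-\tau)$ is less than one. The complete gaps in $[0,L]$ have total length at most $L$. Summing over their number gives
$$\mathbb E\exp\big(\theta\,(X\setminus X^\gamma)([0,L])\big)\le e^{\theta+L}\sum_{j\ge0}c^j.$$
Markov's inequality yields (A1).

**Condition (A2), upper bound on the expectation.** Let $\varphi=\theta_i\ge0$ on consecutive intervals $J_1,\dots,J_k$ starting at $0$, and let $\varphi=0$ elsewhere. Choose $s_i<\psi(\theta_i)$, possibly negative. Then $c_i=e^{-\theta_i}\mathbb Ee^{s_i\tau}<1$. Put $s^*=\max\{0,s_1,\dots,s_k\}$. Both $\tau$ and the delay before the first positive node have a finite exponential moment of order $s^*$.

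Call a gap interior if both its endpoints lie in the same $LJ_i$, and let $n_i$ count these gaps. The delay and at most $k$ further gaps cover the rest of $\bigcup LJ_i$. Hence
$$L\sum_is_i|J_i|-\sum_{x\in X}\varphi(x/L)\le\sum_{\text{interior}}(s_i\tau-\theta_i)+s^*\sum_{\text{other}}\tau.$$
The numbers $n_i$ and the list of occupied intervals determine the role of each gap in the sequence. Sum over these data, drop the indicator of each case, and use independence. This gives
$$\mathbb Ee^{-\sum\varphi(x/L)}\lesssim e^{-L\sum s_i|J_i|}\sum_{n_1,\dots,n_k}\prod_ic_i^{n_i}\lesssim e^{-L\sum s_i|J_i|}.$$

**Condition (A2), lower bound on the expectation.** Choose $s_i>\psi(\theta_i)$. For a large cutoff $b$, there are $s_i'\in[0,s_i)$ with $\mathbb E[e^{s_i'\tau-\theta_i};\tau\le b]=1$. Draw each gap that starts in $LJ_i$ from the law with density $e^{s_i'\tau-\theta_i}\mathbf 1_{\tau\le b}$ relative to the original law. These gaps have total length at most $L|J_i|+b$. The change of measure gives
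$$\mathbb Ee^{-\sum\varphi(x/L)}\ge\exp\Big(-\sum_is_i(L|J_i|+b)\Big).$$
Letting $s_i\to\psi(\theta_i)$ in both bounds proves (A2). ∎

### B.2 Proof of Corollary 1

(i) The function $\psi$ vanishes identically exactly when $\tau$ has no exponential moment. Apply Theorems 1 and 2.

(ii) Here $\psi(\theta)=k(1-e^{-\theta/k})$. Substitute $r=e^{-s}$ in Theorem 2.

(iii) Put $\kappa(v)=\log\mathbb Ee^{v\xi}$. Then $\psi+\kappa(\sigma\psi)=\theta$, so $\psi'=1/(1+\sigma\kappa'(\sigma\psi))$. Since $\xi$ is bounded, $|\kappa'(v)|\lesssim\min\{1,v\}$ and $\kappa'(v)=v+O(v^2)$ for all $v\ge0$. Hence, uniformly in $\theta\ge0$,
$$\psi'(\theta)=1-\sigma^2\theta+O\big(\sigma^3(1+\theta^2)\big).$$
Now use Theorem 2 and $\int_0^\infty s\,ds/\cosh s=2\mathsf G$. ∎

### B.3 Proof of Corollary 2

The nodes are $(1-T)$-separated, so (A1) holds. Before deletion, every interval $J$ contains $|J|+O(1)$ nodes. Independence of the deletions gives (A2) with $\psi(\theta)=-\log(a+(1-a)e^{-\theta})$. Substituting $r=e^{-s}$ in Theorem 2, we obtain
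$$D=\frac4\pi\int_0^1\frac{r^2\,dr}{(b^2+r^2)(1+r^2)}.$$
Partial fractions give the stated formula. ∎
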